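# NONPARAMETRIC LEARNING OF THE DIFFUSION MATRIX OF SPARSE REVERSIBLE SDES ON THE TORUS FROM $O(\log d)$ LOW-FREQUENCY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the drift and diffusion of a high-dimensional stochastic differential equation (SDE) be learned, without knowing their functional forms, from a coarsely sampled trajectory with fewer observations than coordinates? The diffusion matrix is the main obstacle: the invariant law does not determine it, and quadratic variation is unavailable at a fixed sampling interval. We give a positive answer for stationary reversible SDEs on the $d$-dimensional torus that are uniformly elliptic and sufficiently smooth, and whose potential and coefficients interact along an unknown graph of bounded degree. At every fixed sampling interval, our algorithm recovers all entries of the drift and of the state-dependent diffusion matrix to uniform error $\varepsilon$ from $O(\varepsilon^{-2-\kappa/s}\log d)$ observations. Here $s$ is the smoothness and $\kappa$ depends only on the degree. No mixing assumption is made. At fixed accuracy, the running time is $O(d\log d)$ for a known graph and polynomial in $d$ for an unknown graph. We also prove that order $\varepsilon^{-2}\log d$ observations are necessary, with a constant that grows at least exponentially in the sampling interval.

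## 1 INTRODUCTION

Large stochastic systems are often recorded slowly compared with their local dynamics. Their equilibrium statistics describe an energy landscape, but the speed of motion across that landscape is set by the diffusion matrix. Learning the dynamics requires both.

Consider, on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the SDE

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad D=\sigma\sigma^\top. \tag{1}$$

We observe $x_l=X_{l\tau}$ for $l=0,\dots,n$, where $\tau>0$ is fixed and need not be small. The process is reversible with respect to $\mu\propto e^{-U}dx$ when

$$b=\tfrac12(\operatorname{div}D-D\nabla U),\qquad (\operatorname{div}D)_i=\textstyle\sum_j\partial_jD_{ij}. \tag{2}$$

Every choice of $D$ in Eq. (2) gives the same invariant law. Learning the potential $U$ therefore determines neither $D$ nor $b$.

Anonymous (2027) proposed KoopSDE, which fits $b$ and $D$ to a few learned Koopman eigenpairs at a cost linear in $d$, and reported experiments with $n=40{,}000$ and $d=100{,}000$. Its theory concerns trace estimators, eigenvalues and training losses. It leaves open whether the coefficients themselves can be recovered in such a regime.

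Existing recovery guarantees fall into two groups (Table 1). High-dimensional results concern the drift under known noise and fine sampling. Results for an unknown diffusion function treat the dimension as a constant.

Table 1: Guarantees for coefficient recovery.

| Work | Unknown $D(x)$ | Nonparametric | Any fixed $\tau$ | Dimension |
|---|---|---|---|---|
| Bento et al. (2010) | ✗ | ✗ | ✗ | growing |
| Amorino et al. (2024) | ✗ | ✗ | ✗ | growing |
| Ren et al. (2024) | ✓ | ✓ | ✗ | fixed |
| Gobet et al. (2004) | ✓ | ✓ | ✓ | $d=1$ |
| Nickl (2024); Alberti et al. (2024) | scalar | ✓ | ✓ | fixed |
| **This paper** (sparse, reversible) | ✓ | ✓ | ✓ | $n=O(\log d)$ |

We introduce an algorithm, MultiLag, that handles all four difficulties for the stationary, sparse, reversible models of Section 3.1. The contributions are the following.

- **A dimension-free inversion principle.** A fixed combination of finitely many lags $\tau,2\tau,\dots$ imitates an infinitesimal lag, with an error proportional to the error of the current model. Iteration then removes the sampling bias geometrically.
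- **Recovery guarantee.** With $O(\varepsilon^{-2-\kappa/s}\log d)$ observations, MultiLag learns every $b_i$ and $D_{ij}$ uniformly to error $\varepsilon$ and reports no spurious interaction. It runs in polynomial time and needs no spectral gap.
- **Lower bound.** The dependence on $d$ is optimal, and the exponent of $\varepsilon$ is optimal up to $\kappa/s$.

## 2 RELATED WORK

**Low-frequency inference.** Hansen & Scheinkman (1995) derived moment conditions from the commutation of the generator with the transition operator, and showed that reversibility gives identification. Spectral estimators were studied by Gobet et al. (2004), who found minimax rates for $d=1$, and by Crommelin & Vanden-Eijnden (2011). Nickl (2024) and Alberti et al. (2024) proved stability estimates and algebraic rates for a scalar diffusivity on a bounded domain. Their constants, exponents and smoothness requirements depend on $d$. We know of no earlier guarantee with logarithmic dependence on $d$ for an unknown state-dependent diffusion matrix at an arbitrary fixed $\tau$.

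**High-dimensional dynamics.** Bento et al. (2010) and Amorino et al. (2024) analyze Lasso estimators of parametric drifts. Gaitonde et al. (2024) and Shen et al. (2026) learn graphical models from Glauber dynamics without mixing, but observe individual updates. Local Lindbladians can be learned from experiments at short times (Arad et al., 2026). Jayakumar et al. (2024) learn discrete Gibbs distributions from metastable samples.

**Techniques used here.** Our first stage is score matching (Hyvärinen, 2005). The second combines the Hansen–Scheinkman identity with bias correction by simulation, as in indirect inference (Gouriéroux et al., 1993). Repeated error halving with thresholding appears in Hamiltonian learning (Bakshi et al., 2024). The proofs use the Fourier method for operator Lipschitz bounds (Aleksandrov & Peller, 2016), finite speed of propagation (Guionnet & Zegarlinski, 2003), and the Feynman–Kac approach to deviation inequalities (Guillin et al., 2009). We prove the versions that we need.

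## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

Let $dx$ be normalized Lebesgue measure, $\|\cdot\|_2$ the norm of $L^2(dx)$, and $f[\nu]$ the Fourier coefficients of $f$. Put $\|f\|_{H^s}^2=\sum_\nu(1+|\nu|^2)^s|f[\nu]|^2$. The degree of a trigonometric polynomial is its largest frequency $|\nu|_\infty$.

Fix $k\ge2$ and $B\ge2$. The class $\mathfrak C_d(k,s,B)$ consists of the models (1)–(2) with $U,D\in C^\infty$ that satisfy three conditions.

- **Sparsity.** There is an undirected graph $G$ on $\{1,\dots,d\}$ whose closed neighborhoods $S_i$ have at most $k$ elements. The functions $\partial_iU$, $b_i$ and $D_{ij}$ depend only on $x_{S_i}$, and $D_{ij}=0$ for $j\notin S_i$.
- **Smoothness.** Each of these functions has $H^s$ norm at most $B$.
- **Ellipticity.** $D(x)\succeq B^{-1}\mathrm{Id}$ for all $x$.

No bound on higher derivatives is used. Since $B$ is arbitrary, the interactions may be strong. We assume $X_0\sim\mu$.

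The learner knows $k,s,B,\tau$. For each $i$, it also has a list $\mathcal S_i$ of sets of size at most $k$ containing $i$, one of which contains $S_i$. Write $N_{\rm c}=\sum_i|\mathcal S_i|$. A known graph gives $N_{\rm c}=d$. With no information about the graph, we list all such sets, and $N_{\rm c}\le d^k$.

### 3.2 Stochastic Koopman Operator and Generator

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The generator

$$\mathcal Lf=b\cdot\nabla f+\tfrac12\operatorname{tr}(D\nabla^2f)=\tfrac12e^{U}\operatorname{div}(e^{-U}D\nabla f) \tag{3}$$

is self-adjoint and nonpositive. The Koopman operator is $\mathcal K^t=e^{t\mathcal L}$, so that $\mathcal K^tf(x)=\mathbb E[f(X_t)\mid X_0=x]$. We set

$$\Lambda=1-\mathcal L,\qquad \mathcal E(f)=-\langle f,\mathcal Lf\rangle=\tfrac12\mu(\nabla f\cdot D\nabla f).$$

For another smooth, symmetric, positive definite field $D'$, define $b',\mathcal L',\mathcal K'^t,\Lambda'$ by the same formulas, with the same $U$. The error of $D'$ is described by

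$$W=\mathcal L-\mathcal L',\qquad \operatorname{err}(D')=\max_{i,j}\max\{\|b_i-b_i'\|_2,\ \|D_{ij}-D'_{ij}\|_2\}.$$

## 4 METHODOLOGY

MultiLag has two stages. The first learns $\nabla U$, and the second repeatedly improves a guess $D'$. Both use a frequency cutoff $J$ and the empirical average $\widehat\mu(f)=n_0^{-1}\sum_{l<n_0}f(x_l)$.

### 4.1 Learning the Invariant Potential

**Sparse regression.** Let $\theta$ be one of $\partial_iU$, $b_i$, $D_{ij}$, and let $\ell(g)$ be a linear functional that approximates $\widehat\mu(g\theta)$. A *candidate* is a real trigonometric polynomial of degree at most $J$ and $H^s$ norm at most $B$, in the variables of some $S\in\mathcal S_i$. For $\theta=D_{ij}$ we use only sets containing $j$, and return zero if there are none.

The procedure $\mathrm{Fit}(\ell,\lambda)$ has two steps.

1. Find a candidate $f$ that minimizes $\widehat\mu(f^2)-2\ell(f)$ to within $J^{-2s}$. For each $S$ this is a convex problem.
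2. If $\|f\|_2\le\lambda$, return zero. Otherwise, integrate out every variable $x_j$ for which $\|f-\int f\,dx_j\|_2\le\lambda$, and return the result.

**Score matching.** Integration by parts gives $\mu(g\,\partial_iU)=\mu(\partial_ig)$. We estimate $\partial_iU$ by the output $\widetilde\psi_i$ of Fit with $\ell(g)=\widehat\mu(\partial_ig)$.

### 4.2 Learning the Drift and Diffusion Functions

A *probe* is, up to sign, a product of one or two factors of the form $\sin x_i$ or $\cos x_i$. Apply $\mathcal L$ in the variable $y$ to $\sin(y_i-x_i)$ and to $\sin(y_i-x_i)\sin(y_j-x_j)$, and set $y=x$. The results are $b_i(x)$ and $D_{ij}(x)$. By the addition formula, each such coefficient is a sum of at most four terms,

$$\theta=\textstyle\sum_\iota\varphi_\iota\,\mathcal Lh_\iota, \tag{4}$$

with known probes $\varphi_\iota,h_\iota$. It therefore suffices to estimate $\widehat\mu(g\,\mathcal Lh)$. The next lemma replaces the short lags that this would normally require.

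**Lemma 4.1.** *For every $\tau>0$, integer $m\ge0$ and $\eta\in(0,1)$, there are real polynomials $q(z)=\sum_{a=1}^Mq_az^a$ and $p(z)=\sum_{a=1}^Mp_az^a$ with the following property in every dimension. Let $\mathcal L,\mathcal L'$ be as in Section 3.2, and suppose that $\|\Lambda^{-m}Wf\|\le\omega\|\Lambda'^{1/2}f\|$ for all smooth $f$. Then $Q=q(\mathcal K^\tau)$ and $\Delta=p(\mathcal K^\tau)-p(\mathcal K'^\tau)$ satisfy*

$$\|(1-Q)f\|\le\eta\|\Lambda f\|,\qquad \|Q(\Delta-W)f\|\le\eta\,\omega\,\|\Lambda'f\|.$$

*Proof.* See Appendix B.1. The factor $\omega$ is essential: one fixed $\eta$ will suffice for every target accuracy. We use the lemma with $m=k^5+2$.

**Multi-lag moments.** Split $\mathcal L=\mathcal L(1-Q)+Q\mathcal L$. In the first term we replace $\mathcal L$ by $\mathcal L'$ and move it onto $g$ by symmetry. In the second we replace $\mathcal L$ by $\mathcal L'+\Delta$. Powers of $\mathcal K^\tau$ are supplied by the data, and powers of $\mathcal K'^\tau$ by simulation.

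Let $\widehat{\mathcal L}$ have diffusion $D'$ and drift $\widehat b=\frac12(\operatorname{div}D'-D'\widetilde\psi)$. From each $x_l$, run an independent Euler chain

$$y\leftarrow y+\tau_0\widehat b(y)+\sqrt{\tau_0}\,\chi(D'(y))\,\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}),\qquad \tau_0=\tau/\lceil J^s\rceil. \tag{5}$$

Here $\chi$ is a polynomial with $|\chi(z)^2-z|\le\tau_0$ on a fixed interval $[(2B)^{-1},C]$ that contains the spectra of the iterates. The binomial series gives such a polynomial of degree $O(\log J)$. Let $y_{l,a}$ be the state of the chain at time $a\tau$, and define

$$Z_l=\widehat{\mathcal L}h(x_l)+\sum_{a=1}^Mp_a\big[h(x_{l+a})-h(y_{l,a})\big],$$

$$\widehat\Phi(g,h)=\frac1{n_0}\sum_{l<n_0}\Big\{\widehat{\mathcal L}g(x_l)\Big[h(x_l)-\sum_{a=1}^Mq_ah(x_{l+a})\Big]+g(x_l)\sum_{a=1}^Mq_aZ_{l+a}\Big\}. \tag{6}$$

Applying Fit to $\ell_\theta(g)=\sum_\iota\widehat\Phi(g\varphi_\iota,h_\iota)$ gives estimates $\widetilde b_i$ and $\widetilde D_{ij}=\widetilde D_{ji}$ for $i\le j$.

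**Divergence correction.** The next guess must also have an accurate divergence. Put $\rho=2\widetilde b+\widetilde D\widetilde\psi-\operatorname{div}\widetilde D$. Define a real symmetric matrix field $\Xi$ by $\Xi[0]=0$ and

$$\Xi[\nu]=-\mathrm i\left(\frac{\rho[\nu]\nu^\top+\nu\rho[\nu]^\top}{|\nu|^2}-\frac{(\nu^\top\rho[\nu])\,\nu\nu^\top}{|\nu|^4}\right),\qquad \nu\ne0. \tag{7}$$

Then $\operatorname{div}\Xi=\rho-\rho[0]$. The next guess is $\widetilde D+\Xi$. Appendix A lists the full algorithm.

**Remark 1.** A fixed number of leading Koopman eigenpairs cannot determine all models in our class. Take $U=0$ and a constant diagonal $D$ with $1\le D_{11}<\dots<D_{dd}<2$. The leading $2d-1$ eigenfunctions are $1$ and $\cos x_i,\sin x_i$ for $i<d$. Neither they nor their eigenvalues involve $D_{dd}$.

**Remark 2.** Reversibility cannot simply be dropped. Brownian motions on the circle with constant drifts $0$ and $2\pi/\tau$ have the same sampled law.

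## 5 THEORETICAL ANALYSIS

We count arithmetic operations, evaluations of elementary functions and Gaussian draws at unit cost.

**Theorem 5.1.** *For each $k\ge2$ there are $s_0$ and $\kappa$, depending only on $k$, such that the following holds. Let $s\ge s_0$, $B\ge2$ and $\tau>0$. There is a constant $C_*=C_*(k,s,B,\tau)$ such that, for all $d$ and all $\varepsilon,\delta\in(0,\frac12)$, MultiLag can be tuned to give this guarantee. For every model in $\mathfrak C_d(k,s,B)$, if $X_0\sim\mu$ and*

$$n\ \ge\ C_*\,\varepsilon^{-2-\kappa/s}\log(d/\delta),$$

*then with probability at least $1-\delta$:*

1. *$\|\widetilde b_i-b_i\|_\infty\le\varepsilon$ and $\|\widetilde D_{ij}-D_{ij}\|_\infty\le\varepsilon$ for all $i,j$;*
2. *each estimate depends only on variables on which the true coefficient depends, and is zero if that coefficient is zero;*
3. *the algorithm uses at most $C_*N_{\rm c}\,\varepsilon^{-3-\kappa/s}\log(d/\delta)$ operations.*

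*Proof.* See Appendix B.5. If the initial law instead has density at most $A$ with respect to $\mu$, a change of measure gives the same result with $\log(Ad/\delta)$.

**Corollary 5.2.** *On the event of Theorem 5.1, every variable that can change a coefficient by more than $2\varepsilon$ appears in its estimate. If $\varepsilon\le(2kB)^{-1}$, the Koopman operator of the learned SDE satisfies*

$$\sup_{t\le t_1}\|\widetilde{\mathcal K}^th-\mathcal K^th\|_\infty\le C(k,s,B,t_1)\,\varepsilon\,\|h\|_{C^4}$$

*for every $t_1>0$ and every smooth $h$ of at most $k$ variables.*

*Proof.* The first claim follows from part 1. By parts 1 and 2, $\widetilde D\succeq(B^{-1}-k\varepsilon)\mathrm{Id}$, so Lemma B.1(b) applies with $R=\infty$. In particular, the dynamics are learned at the unobserved times $t<\tau$. ∎

Two propositions drive the proof of Theorem 5.1. Let

$$\mathcal U=\{\mathcal K^{\tau/2}v:\ v\text{ real},\ \|v\|=1\},\qquad I(u)=1-\|u\|^2.$$

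When $I(u)$ is small, the measure $u^2\mu$ describes a state that the process leaves slowly. The first proposition says that an estimate valid in all such states also holds along the trajectory.

**Proposition 5.3.** *Suppose that $\|F\|_\infty\le K$, $|A|\le K$, and $\mu(u^2F)\le A+K\sqrt{I(u)}$ for all $u\in\mathcal U$. If $X_0\sim\mu$, then for every $y>0$,*

$$\mathbb P\big(\widehat\mu(F)>A+6K\sqrt{y/n_0}\big)\le e^{-y}.$$

*Proof.* See Appendix B.2.

From now on, $C$ and $c$ denote positive constants that depend only on $(k,s,B,\tau)$, **and not on $\eta$ or $J$**. The symbol $C_J$ denotes a quantity $C'J^{\kappa'}$, where $C'$ depends only on $(k,s,B,\tau,\eta)$ and $\kappa'$ only on $k$. All of these may change from line to line. Distances between coordinates are measured in $G$.

Let $\mathcal G$ be the set of real trigonometric polynomials of degree at most $J+2$ in at most $2k+2$ variables. Let $\mathcal D$ be the set of symmetric fields $D'\succeq(2B)^{-1}\mathrm{Id}$ such that each $D'_{ij}$:

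- is a trigonometric polynomial of degree at most $2J$ in the coordinates within distance 4 of $i$;
- vanishes if $\operatorname{dist}(i,j)>4$;
- has $H^s$ norm at most $C_0$, a constant fixed in Step 4 of Appendix B.5.

**Proposition 5.4.** *Let $s\ge3m$, let $D'\in\mathcal D$, let $h$ be a probe, and let $g\in\mathcal G$ satisfy $\|g\|_2\le1$. Put*

$$F=(\mathcal L'g)(1-Q)h+g\,Q(\mathcal L'+\Delta)h-g\,\mathcal Lh.$$

*Then $|\mu(u^2F)|\le C\eta\operatorname{err}(D')+C_J\sqrt{I(u)}$ for all $u\in\mathcal U$.*

*Proof.* See Appendix B.4. The function $F$ is the conditional bias of an idealized version of Eq. (6). The factor $C\eta$ does not grow with $J$ or $d$, which is why the iteration contracts over a nonparametric class.

**Theorem 5.5.** *There is a universal $c_*>0$ with the following property. Let $d\ge16$ and $0<\varepsilon\le1/3$. Any estimator that achieves $\max_{i,j}\|\widetilde D_{ij}-D_{ij}\|_\infty\le\varepsilon$ with probability at least $3/4$ throughout $\mathfrak C_d(k,s,B)$ needs*

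$$n\ge c_*\,e^{\tau/2}\,\varepsilon^{-2}\log d.$$

*This remains true if it is told that $U=0$ and that $G$ has no edges.*

*Proof.* See Appendix B.6.

## 6 CONCLUSION

For smooth, elliptic, sparse reversible SDEs on the torus, a stationary trajectory with $O(\log d)$ observations suffices to learn the drift and the full diffusion function to any fixed accuracy. This holds at every fixed sampling interval, in polynomial time, and without a mixing assumption. The result is theoretical: we report no experiments, and the constants $C_*$, $s_0$ and $\kappa$ have not been optimized.

**Future work.** We do not know whether the exponential dependence on $\tau$ in Theorem 5.5 can be attained. Unbounded state spaces, dense low-rank noise, and irreversible dynamics without aliasing are not covered here.

## A MULTILAG ALGORITHM

**Algorithm 1** MultiLag

**Require:** Observations $x_0,\dots,x_{n_0+2M}$, lists $\mathcal S_i$, cutoff $J$, polynomials $p,q$, and thresholds $\lambda_U,\lambda_0,\lambda_{\min}$. The parameters are chosen in Appendix B.5.

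**Stage 1.** For each $i$, set $\widetilde\psi_i=\mathrm{Fit}(g\mapsto\widehat\mu(\partial_ig),\lambda_U)$.

**Stage 2.** Set $D'=\mathrm{Id}$. For $r=0,1,\dots$, while $\lambda_r=2^{-r}\lambda_0\ge\lambda_{\min}$:

1. Simulate the chains (5) with fresh randomness.
2. Compute all $\widetilde b_i$ and $\widetilde D_{ij}$ as $\mathrm{Fit}(\ell_\theta,\lambda_r)$.
3. Compute $\Xi$ by Eq. (7) and set $D'=\widetilde D+\Xi$.

**Return** the last $\widetilde b$ and $\widetilde D$.

## B THEORETICAL PROOF

### B.1 Proof of Lemma 4.1

The span of $\{e^{-a\tau\lambda}:a\ge1\}$ is dense in the Sobolev space $H^2(0,\infty)$. Indeed, smooth functions on $[0,\infty)$ with bounded support are dense. Each of them equals $z\phi(z)$, where $z=e^{-\tau\lambda}$ and $\phi\in C^\infty[0,1]$. Approximate $\phi$ by polynomials in $C^2[0,1]$. The resulting errors and their first two $\lambda$-derivatives are bounded by $o(1)e^{-\tau\lambda}$, which proves the claim.

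Since $H^2(0,\infty)$ embeds in $L^\infty$, we can choose $q$ with $|q(e^{-\tau\lambda})-e^{-\eta\lambda/2}|\le\eta/2$ for all $\lambda\ge0$. Then $|1-q(e^{-\tau\lambda})|\le\eta(1+\lambda)$, which gives the first inequality.

Because $q(0)=0$, the number $A_q=\sup_{\lambda\ge0}(1+\lambda)^{m+1}|q(e^{-\tau\lambda})|$ is finite. For an operator $T$, write $\|T\|_*=\|\Lambda^{-m-1}T\Lambda'^{-1}\|_{\rm op}$. It suffices to arrange $\|\Delta-W\|_*\le\eta\omega/A_q$.

For $t>0$, Duhamel's formula gives

$$\Delta_t:=\frac{\mathcal K^t-\mathcal K'^t}{t}=\frac1t\int_0^t\mathcal K^rW\mathcal K'^{\,t-r}\,dr.$$

The integrand minus $W$ equals $(\mathcal K^r-1)W\mathcal K'^{\,t-r}+W(\mathcal K'^{\,t-r}-1)$. The spectral theorem gives $\|\Lambda^{-1}(\mathcal K^r-1)\|_{\rm op}\le r$ and $\|\Lambda'^{-1/2}(\mathcal K'^r-1)\|_{\rm op}\le\sqrt r$. Hence

$$\|\Delta_t-W\|_*\le(t+\sqrt t)\,\omega.$$

Next, let $f(\lambda)=p(e^{-\tau\lambda})-e^{-t\lambda}/t$, so that $\Delta-\Delta_t=f(-\mathcal L)-f(-\mathcal L')$. Extend $f$ to $H^2(\mathbb R)$ by a bounded extension operator, and write $f(\lambda)=\int\check f(\xi)e^{-\mathrm i\xi\lambda}d\xi$. By the Cauchy–Schwarz inequality, $\int(1+|\xi|)|\check f|\le C\|f\|_{H^2(0,\infty)}$ with an absolute constant. On smooth functions,

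$$e^{\mathrm i\xi\mathcal L}-e^{\mathrm i\xi\mathcal L'}=\mathrm i\int_0^\xi e^{\mathrm ir\mathcal L}\,W\,e^{\mathrm i(\xi-r)\mathcal L'}dr.$$

Each unitary factor commutes with the adjacent weight in $\|\cdot\|_*$, so this difference has $\|\cdot\|_*$ norm at most $|\xi|\omega$. Therefore

$$\|\Delta-\Delta_t\|_*\le C\|f\|_{H^2(0,\infty)}\,\omega.$$

Choose $t$ small, and then choose $p$ by density so that $\|f\|_{H^2(0,\infty)}$ is small. These choices depend only on $\tau,m,\eta$. ∎

### B.2 Proof of Proposition 5.3

Put $F_0=(F-A)/(2K)$. Then $|F_0|\le1$. Since $\|u\|^2=1-I(u)$ and $0\le I\le1$, we also have $\mu(u^2F_0)\le\sqrt{I(u)}$.

For $0\le t\le1$, consider the nonnegative self-adjoint operator $T=\mathcal K^{\tau/2}e^{tF_0}\mathcal K^{\tau/2}$. If $\|v\|=1$ and $u=\mathcal K^{\tau/2}v$, the inequality $e^{tF_0}\le1+tF_0+t^2$ gives

$$\langle v,Tv\rangle=\mu(u^2e^{tF_0})\le1-I(u)+t\sqrt{I(u)}+t^2\le1+\tfrac54t^2.$$

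By stationarity and the Markov property,

$$\mathbb E\,e^{tn_0\widehat\mu(F_0)}=\langle1,T^{n_0}1\rangle\le e^{5n_0t^2/4}.$$

For $y\le n_0$, Markov's inequality with $t=\sqrt{y/n_0}$ gives $\mathbb P(\widehat\mu(F_0)>3\sqrt{y/n_0})\le e^{-y}$. For $y>n_0$ this event is empty. ∎

### B.3 Dimension-Free Locality Estimates

Call an operator $\overline{\mathcal L}$ with smooth drift $\overline b$ and diffusion $\overline D\succeq(2B)^{-1}\mathrm{Id}$ *admissible* if:

- $\overline b_i$ and $\overline D_{ij}$ depend only on coordinates within distance 5 of $i$;
- $\overline D_{ij}=0$ when $\operatorname{dist}(i,j)>5$;
- all these coefficients have $C^{2m}$ norm at most $C$.

A ball of radius $R$ in $G$ has at most $k^R$ vertices. For $s\ge3m$, Sobolev embedding therefore shows that $\mathcal L$ is admissible, and so is $\mathcal L'$ for $D'\in\mathcal D$. The same holds for $\widehat{\mathcal L}$ if each $\widetilde\psi_i$ is a candidate depending only on $x_{S_i}$. Admissibility implies $\|\overline D(x)\|_{\rm op}\le C$.

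For a set $T$ of coordinates and a multi-index $\alpha\ne0$, let $\operatorname{dist}(\alpha)$ be the largest distance from $T$ to a coordinate occurring in $\alpha$. Define

$$w_\alpha=e^{\gamma\operatorname{dist}(\alpha)},\qquad |f|_r^2=\sum_{1\le|\alpha|\le r}w_\alpha^2|\partial^\alpha f|^2.$$

For $\gamma=0$, all weights equal 1. For $\gamma>0$, we discard the components of $G$ that miss $T$, since they evolve independently. We claim that, pointwise and for $1\le r\le m$,

$$\sum_{1\le|\alpha|\le r}w_\alpha^2\big|[\partial^\alpha,\overline{\mathcal L}]f\big|^2\le C_\gamma|f|_{r+1}^2,\qquad |f|_{r+1}^2-|f|_r^2\le\sum_{1\le|\alpha|\le r}w_\alpha^2|\nabla\partial^\alpha f|^2. \tag{8}$$

By the Leibniz rule, the commutator is a combination of the terms

$$(\partial^\beta\overline b_i)\,\partial_i\partial^{\alpha-\beta}f\quad\text{and}\quad(\partial^\beta\overline D_{ij})\,\partial_i\partial_j\partial^{\alpha-\beta}f,\qquad 0\ne\beta\le\alpha.$$

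A nonzero term contains a derivative $\partial^{\alpha'}f$ with $1\le|\alpha'|\le r+1$. Every coordinate of either $\alpha$ or $\alpha'$ is within distance 10 of a coordinate of the other. Thus each $\alpha$ is paired with boundedly many $\alpha'$ and conversely, and $w_\alpha\le e^{10\gamma}w_{\alpha'}$. This proves the first inequality. For the second, note that removing a coordinate nearest to $T$ from a multi-index of order $r+1$ leaves its weight unchanged.

**Lemma B.1.** *Let $\overline{\mathcal L}$ be admissible, and let $h$ be a smooth function of $x_T$ with $|T|\le k$ and $\|h\|_{C^4}\le1$. For $\gamma>0$ and $t\le t_1$, the following hold with a constant $C''=C''(k,s,B,\gamma,t_1)$.*

*(a) $\sum_{1\le|\alpha|\le4}e^{\gamma\operatorname{dist}(\alpha)}\|\partial^\alpha e^{t\overline{\mathcal L}}h\|_\infty\le C''$.*

*(b) Let $\overline{\mathcal L}_1$ be admissible. Suppose its coefficients differ from $\overline b_i,\overline D_{ij}$ by at most $\zeta$ whenever $\operatorname{dist}(i,T)\le R$. Then $\|e^{t\overline{\mathcal L}_1}h-e^{t\overline{\mathcal L}}h\|_\infty\le C''(\zeta+e^{-\gamma R})$.*

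*(c) For $\tau_0\le1$, the expectation of $h$ under the scheme (5) for $\overline{\mathcal L}$ differs from $e^{t\overline{\mathcal L}}h$ by at most $C''\tau_0$ at grid times.*

*Proof.* (a) Let $f=e^{t\overline{\mathcal L}}h$. By ellipticity and Eq. (8),

$$\begin{aligned}(\partial_t-\overline{\mathcal L})|f|_4^2&=\sum_{1\le|\alpha|\le4}w_\alpha^2\Big(2\,\partial^\alpha f\,[\partial^\alpha,\overline{\mathcal L}]f-\nabla\partial^\alpha f\cdot\overline D\,\nabla\partial^\alpha f\Big)\\&\le C_\gamma|f|_4|f|_5-c\,(|f|_5^2-|f|_4^2)\le C_\gamma|f|_4^2.\end{aligned}$$

The maximum principle gives $\|\partial^\alpha f\|_\infty\le C''e^{-\gamma\operatorname{dist}(\alpha)}$. At most $(k^{R+1}+1)^4$ multi-indices of order at most 4 have $\operatorname{dist}(\alpha)\le R$. Applying the bound with $\gamma+4\log k+1$ in place of $\gamma$ and summing proves (a).

(b) By Duhamel's formula, the difference is at most $\int_0^t\|(\overline{\mathcal L}_1-\overline{\mathcal L})e^{r\overline{\mathcal L}}h\|_\infty dr$. Split the rows $i$ according to whether $\operatorname{dist}(i,T)\le R$, and apply (a).

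(c) An increment of the scheme has mean $\tau_0\overline b$ and second moments $\tau_0\overline D_{ij}+O(\tau_0^2)$. Its third moments and absolute fourth moments are $O(\tau_0^2)$, entry by entry. Taylor's formula shows that one step maps a function $f$ to $f+\tau_0\overline{\mathcal L}f$, up to an error

$$C\tau_0^2\sum_{1\le|\alpha|\le4}\|\partial^\alpha f\|_\infty.$$

The same is true of $e^{\tau_0\overline{\mathcal L}}f$, because $\|\overline{\mathcal L}^2f\|_\infty$ is at most $C$ times this sum. Telescope over the $t/\tau_0$ steps and use (a). ∎

Let $E_T$ denote conditional expectation under $\mu$ given the coordinates outside $T$.

**Lemma B.2.** *(a) Suppose that $|T|$ is bounded in terms of $k$. If $g$ depends only on $x_T$, then $c\|g\|_2^2\le E_T(g^2)\le C\|g\|_2^2$. For $u\in\mathcal U$,*

$$\mathcal E(u)+\|\mathcal Lu\|^2+\|u-E_Tu\|^2\le C\,I(u). \tag{9}$$

*(b) Let $D'\in\mathcal D$ and $E=D-D'$, and define*

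$$W_jf=\tfrac12e^U\sum_i\partial_i(e^{-U}E_{ij}\partial_jf)=(b_j-b_j')\partial_jf+\tfrac12\sum_iE_{ij}\partial_i\partial_jf.$$

*Then, for smooth $f$,*

$$\|W_jf\|\le C\operatorname{err}(D')\|\Lambda^mf\|,\qquad \|\Lambda^{-m}Wf\|\le C\operatorname{err}(D')\|\Lambda'^{1/2}f\|.$$

*Proof.* (a) Since $|\partial_iU|\le C$, the conditional density of $x_T$ lies between $c$ and $C$. This gives the first claim. Together with the Poincaré inequality on $\mathbb T^{|T|}$, it also gives $\|u-E_Tu\|^2\le C\mathcal E(u)$. The rest of Eq. (9) follows from the spectral theorem and the inequality $(\lambda+\lambda^2)e^{-\tau\lambda}\le C(1-e^{-\tau\lambda})$.

(b) Take $\gamma=0$ and put $N_r(f)^2=\mu(|f|_r^2)$. Ellipticity gives $N_1(f)\le C\|\Lambda f\|$. By Eq. (8),

$$c\big(N_{r+1}(f)^2-N_r(f)^2\big)\le-\sum_{1\le|\alpha|\le r}\langle\partial^\alpha f,\mathcal L\partial^\alpha f\rangle\le N_r(f)\big(N_r(\mathcal Lf)+CN_{r+1}(f)\big).$$

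Hence $N_{r+1}(f)\le C\big(N_r(f)+N_r(\mathcal Lf)\big)$, and induction gives $N_m(f)\le C\|\Lambda^mf\|$.

Let $a$ be a function of $x_T$ with $|T|\le k^5$. Applying the one-dimensional Sobolev inequality in each variable gives

$$\sup_{x_T}|\phi|^2\le C\sum_{\alpha\in\{0,1\}^T}\int|\partial^\alpha\phi|^2dx_T.$$

Combining this with the conditional density bounds, we obtain

$$\|a\,\partial^\beta f\|^2\le C\|a\|_2^2\sum_{\alpha\in\{0,1\}^T}\|\partial^{\alpha+\beta}f\|^2,\qquad 1\le|\beta|\le2. \tag{10}$$

All derivatives on the right have order between 1 and $m$. Since $W_j$ has boundedly many terms, the first bound follows.

Now sum Eq. (10) over the nonzero terms $E_{ij}\partial_jf$. Each derivative of $f$ occurs boundedly often, so $\mu(|E\nabla f|^2)\le C\operatorname{err}(D')^2N_m(f)^2$. Consequently,

$$|\langle f,W\phi\rangle|=\tfrac12|\mu(\nabla\phi\cdot E\nabla f)|\le C\operatorname{err}(D')\,\|\Lambda^mf\|\,\|\Lambda'^{1/2}\phi\|.$$

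Duality gives the second bound. ∎

### B.4 Proof of Proposition 5.4

Fix $u\in\mathcal U$. It is smooth and satisfies $\|u\|\le1$. Write $I=I(u)$, and write $\phi\approx\phi'$ when $\|\phi-\phi'\|\le C_J\sqrt I$. Note that $\|g\|_{C^2}\le C_J$ and $\operatorname{err}(D')\le C$.

Put $v=(1-Q)h$. Since $Q$ commutes with $\mathcal L$, we have $F=F_1+F_2+F_3$, where

$$F_1=v\,\mathcal Lg-g\,\mathcal Lv,\qquad F_2=-v\,Wg,\qquad F_3=g\,Q(\Delta-W)h.$$

**Moving $u$ through the operators.** For bounded $f$, Jensen's inequality gives

$$\|\mathcal K^t(uf)-u\mathcal K^tf\|^2\le\|f\|_\infty^2\,\mathbb E\big(u(X_t)-u(X_0)\big)^2\le2t\,\|f\|_\infty^2\,\mathcal E(u).$$

The same bound holds for $\mathcal K'^t$ up to a constant, because $D'\preceq CD$. Integrating against $e^{-t}dt$ gives corresponding bounds for $\Lambda^{-1}$ and $\Lambda'^{-1}$. All these operators are contractions on both $L^2(\mu)$ and $L^\infty$. By Eq. (9),

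$$P(uf)\approx uPf\qquad\text{whenever }\|f\|_\infty\le C_J, \tag{11}$$

for every fixed polynomial $P$ in $\mathcal K^\tau,\mathcal K'^\tau,\Lambda^{-1},\Lambda'^{-1}$.

Let $T$ and $T^+$ be the sets of coordinates within distance 5 and 10, respectively, of the variables of $g$. Put $\overline u=E_{T^+}u$. By Lemma B.2(a),

$$u\approx\overline u,\qquad \|\overline ug\|^2=\mu\big(\overline u^{\,2}E_{T^+}(g^2)\big)\le C. \tag{12}$$

**The term $F_1$.** Integration by parts gives

$$\mu(u^2F_1)=\mu\big(u\,\nabla u\cdot D(g\nabla v-v\nabla g)\big).$$

By Lemma B.1(a), the vector $g\nabla v-v\nabla g$ has Euclidean norm at most $C_J$ everywhere. Hence $|\mu(u^2F_1)|\le C_J\sqrt I$.

**The term $F_2$.** The function $h_1=\Lambda^{m+1}h$ involves boundedly many coordinates and at most $2m$ derivatives of the coefficients. Thus $\|h_1\|_\infty\le C$. Define

$$v_*=(1-Q)\Lambda^{-m-1}(uh_1).$$

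Eq. (11) gives $v_*\approx uv$, and Lemma 4.1 gives $\|\Lambda^mv_*\|\le C\eta$. Since $\|Wg\|_\infty\le C_J$,

$$|\mu(u^2F_2)|\le|\mu(v_*\overline u\,Wg)|+C_J\sqrt I.$$

The function $\overline u$ does not depend on $x_{T^+}$. Two integrations by parts therefore give

$$\mu(v_*\overline u\,Wg)=-\tfrac12\sum_{j\in T}\sum_i\mu\big(\overline u\,\partial_ig\,E_{ij}\,\partial_jv_*\big)=\sum_{j\in T}\langle\overline ug,W_jv_*\rangle.$$

By Eq. (12) and Lemma B.2(b), this is at most $C\eta\operatorname{err}(D')$ in absolute value.

**The term $F_3$.** Put $h_2=\Lambda'h$ and $h_*=\Lambda'^{-1}(uh_2)$. Then $\|\Lambda'h_*\|\le C$, and $h_*\approx uh$ by Eq. (11). We compare the three parts of $Q(\Delta-W)$.

First, $Q\Delta h_*\approx Q\Delta(uh)\approx uQ\Delta h$.

Second, $\mathcal L'h_*=h_*-uh_2\approx u\mathcal L'h$, so $Q\mathcal L'h_*\approx uQ\mathcal L'h$.

Third, $Q\mathcal L$ has norm at most $A_q$ on $L^2(\mu)$. By Eqs. (9) and (11),

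$$Q\mathcal Lh_*\approx Q\mathcal L(uh)=Q\big(u\mathcal Lh+h\mathcal Lu+\nabla u\cdot D\nabla h\big)\approx uQ\mathcal Lh.$$

Together these give $uQ(\Delta-W)h\approx Q(\Delta-W)h_*$. By Lemmas 4.1 and B.2(b), the right side has norm at most $C\eta\operatorname{err}(D')$. Pairing with $ug\approx\overline ug$ and using Eq. (12), we obtain

$$|\mu(u^2F_3)|\le C\eta\operatorname{err}(D')+C_J\sqrt I.$$

Adding the three bounds completes the proof. ∎

### B.5 Proof of Theorem 5.1

Put $\zeta=J^{-s}$ and $n_0=\lceil J^{2s}\log(d/\delta)\rceil$. Only finitely many quantities of type $C_J$ occur below. Let $\kappa_1=\kappa_1(k)\ge1$ bound their exponents, and take $s_0=\max(3m,2\kappa_1)$. Then every $C_J\zeta$ tends to zero as $J\to\infty$. We assume that $J$ exceeds a sufficiently large constant.

Fix a constant $C_1$ that bounds $\operatorname{err}(\mathrm{Id})$ over the model class. For integers $0\le r\le s\log_2J$, let

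$$\mathcal D_r=\{D'\in\mathcal D:\ \operatorname{err}(D')\le C_12^{-r}\}.$$

Let $\Phi_{D'}$ be the statistic (6) with $\widehat{\mathcal L}$ replaced by $\mathcal L'$, and with $h(y_{l,a})$ replaced by $\mathcal K'^{a\tau}h(x_l)$.

**Step 1: Uniform concentration.** We claim that, with probability at least $1-\delta/2$,

$$\widehat\mu(g^2)\ge c,\qquad |\widehat\mu(\partial_ig-g\,\partial_iU)|\le C_J\zeta, \tag{13}$$

$$|\Phi_{D'}(g,h)-\widehat\mu(g\mathcal Lh)|\le C\eta2^{-r}+C_J\zeta. \tag{14}$$

These hold simultaneously for all $i$, all $g\in\mathcal G$ with $\|g\|_2=1$, all probes $h$, all $r$, and all $D'\in\mathcal D_r$.

First fix these objects. Conditioning on the coordinates that do not occur in $g$ and using Lemma B.2(a) gives $\mu(u^2g^2)\ge2c-C_J\sqrt{I(u)}$ for some $c>0$. Also,

$$|\mu(u^2(\partial_ig-g\partial_iU))|=2|\mu(gu\,\partial_iu)|\le C_J\sqrt{I(u)}.$$

Thus Proposition 5.3 applies to both expressions in Eq. (13).

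The expression in Eq. (14) is an average of terms $\Psi_l=\Psi(x_l,\dots,x_{l+2M})$ with $|\Psi|\le C_J$. The conditional mean of $\Psi_l$ given $x_0,\dots,x_l$ is $F(x_l)$, with $F$ as in Proposition 5.4. Along each residue class of $l$ modulo $2M$, the variables $\Psi_l-F(x_l)$ are martingale differences. Apply the Azuma–Hoeffding inequality to them, and Propositions 5.3 and 5.4 to $\pm F$. In each case the deviation is at most $C_J\sqrt{y/n_0}$, except with probability $(4M+2)e^{-y}$.

It remains to discretize. There are at most $Cd^{2k+5}$ choices of $i$, $h$ and the variables of $g$. For each choice, a $\zeta$-net of the unit sphere of functions $g$ has logarithmic cardinality at most $C_J$.

Let $T$ consist of the variables of $g$ and $h$, and put $R=\lceil\log_kJ\rceil$. Partition $\mathcal D_r$ into cells by rounding, to precision $\zeta$, all Fourier coefficients in the rows within distance $R$ of $T$. Since $k^R\le kJ$, the logarithm of the number of cells is at most $C_J$. Choose one member of each nonempty cell. By Lemma B.1(b) with $\gamma=s\log k$, the statistic $\Phi_{D'}(g,h)$ varies by at most $C_J\zeta$ within a cell, for any data.

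A union bound with $y=C_J\log(d/\delta)$ proves the claim.

**Step 2: Regression.** On the event (13), there is a constant $c_1>0$, independent of $\eta$, with the following property. Suppose that $\lambda\ge C_J\zeta$ for a sufficiently large $C_J$, and that

$$|\ell(g)-\widehat\mu(g\theta)|\le c_1\lambda\|g\|_2 \tag{15}$$

for all differences $g$ of two candidates. Then $\mathrm{Fit}(\ell,\lambda)$ has $L^2$ error at most $(k+1)\lambda$ and satisfies part 2 of the theorem.

To see this, let $\theta_J$ be the truncation of $\theta$ to degree $J$. It is a candidate, and $\|\theta-\theta_J\|_\infty\le C_J\zeta$. Let $f$ be the approximate minimizer and put $g=f-\theta_J$. Comparing objective values gives

$$c\|g\|_2^2\le\widehat\mu(g^2)\le2\big(\ell(g)-\widehat\mu(g\theta_J)\big)+\zeta^2\le2(c_1\lambda+C_J\zeta)\|g\|_2+\zeta^2.$$

With $c_1=c/8$, this implies $\|g\|_2\le\lambda/2$, and hence $\|f-\theta\|_2\le\lambda$.

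If $\theta=0$, the output is therefore zero. If $\theta$ does not depend on $x_j$, then $\|f-\int f\,dx_j\|_2\le\|f-\theta\|_2\le\lambda$, so $x_j$ is removed. The second step of Fit changes $f$ by at most $k\lambda$ and does not increase its $H^s$ norm. This proves the property.

The output and $\theta_J$ both have degree at most $J$ in the variables $x_{S_i}$. Hence the uniform error of the output is at most $C_J\lambda$.

**Step 3: The first stage and the simulation.** Choose $\lambda_U=C_J\zeta$ large enough that Eq. (13) implies Eq. (15). Then $\widetilde\psi_i$ depends only on $x_{S_i}$, and $\|\widetilde\psi_i-\partial_iU\|_\infty\le C_J\zeta$.

If $D'\in\mathcal D$, it follows that $\widehat{\mathcal L}$ is admissible and $\|\widehat b_i-b'_i\|_\infty\le C_J\zeta$. Condition on the data and on all earlier rounds. By Lemma B.1(b) and (c), the conditional mean of $\widehat\Phi(g,h)$ is within $C_J\zeta\|g\|_2$ of $\Phi_{D'}(g,h)$.

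The fluctuation about this mean is a sum of at most $n_0+M$ independent terms, each bounded by $C_J\|g\|_2/n_0$. Apply Hoeffding's inequality with the nets for $g$ from Step 1. Except with probability $\delta/2$, all these fluctuations, in all rounds, are at most $C_J\zeta\|g\|_2$.

We now work on the intersection of this event and that of Step 1. By Eqs. (4) and (14), whenever the current guess lies in $\mathcal D_r$,

$$|\ell_\theta(g)-\widehat\mu(g\theta)|\le(C_2\eta2^{-r}+C_J\zeta)\|g\|_2 \tag{16}$$

for all differences $g$ of candidates. The constant $C_2$ does not depend on $\eta$.

**Step 4: Divergence correction.** Suppose that $\widetilde b,\widetilde D$ satisfy the conclusion of Step 2 at level $\lambda$, and that $\max_i\|\widetilde\psi_i-\partial_iU\|_\infty\le\lambda$. By Eq. (2),

$$\rho=\beta+\operatorname{div}(D-\widetilde D),\qquad \beta=2(\widetilde b-b)+\widetilde D\widetilde\psi-D\nabla U,\qquad \|\beta_j\|_2\le C\lambda.$$

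Hence $\|\rho_j\|_{H^{-1}}\le C\lambda$. The constraints on candidates also give $\|\rho_j\|_{H^{s-1}}\le C$.

The function $\rho_j$ has degree at most $2J$ and depends only on the ball of radius 2 around $j$. Its contribution to $\Xi$ is confined to the rows, columns and variables in that ball. The Fourier multiplier in Eq. (7) is bounded entrywise by $3/|\nu|$. Therefore

$$\|\Xi_{ij}\|_2\le C\lambda,\qquad \|\Xi_{ij}\|_{H^s}\le C.$$

So $D^+=\widetilde D+\Xi$ has the degree and sparsity required in $\mathcal D$. Its entries have $H^s$ norm bounded in terms of $k,s,B$ alone. We take $C_0\ge1$ to be such a bound.

Moreover, $\operatorname{div}(D^+-D)=\beta-\beta[0]$. Hence $\operatorname{err}(D^+)\le C_3\lambda$, with $C_3$ independent of $\eta$.

Finally, the interpolation inequality $\|f\|_\infty\le C\|f\|_2^{1/2}\|f\|_{H^s}^{1/2}$ holds for functions of at most $k^4$ variables. It gives $\sup_x\|D^+(x)-D(x)\|_{\rm op}\le C_4\sqrt\lambda$. Thus $D^+\in\mathcal D$ whenever $C_4\sqrt\lambda\le(2B)^{-1}$.

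**Step 5: Induction.** Fix the remaining parameters in this order.

1. Choose $\lambda_0\le1$ with $C_3\lambda_0\le C_1/2$ and $C_4\sqrt{\lambda_0}\le(2B)^{-1}$.
2. Choose $\eta$ with $C_2\eta\le c_1\lambda_0/2$. This fixes $p,q,M$ in terms of $(k,s,B,\tau)$.
3. Choose $\lambda_{\min}=C_J\zeta\ge\zeta$ large enough for Steps 2 and 4, and so that the term $C_J\zeta$ in Eq. (16) is at most $c_1\lambda_{\min}/2$.

For large $J$ we have $\lambda_{\min}\le\lambda_0$, so at least one round is run. Every round satisfies $r\le s\log_2J$.

The initial guess lies in $\mathcal D_0$. Suppose that the guess in round $r$ lies in $\mathcal D_r$. Then Eq. (16) implies Eq. (15) with $\lambda=\lambda_r$. By Steps 2 and 4, the next guess lies in $\mathcal D$ and has error at most $C_3\lambda_r\le C_12^{-r-1}$. This closes the induction.

In the last round, $\lambda_r<2\lambda_{\min}$. The output therefore satisfies part 2 and has uniform error at most $C'J^{\kappa_1-s}$. Take

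$$J=\big\lceil(C''/\varepsilon)^{1/(s-\kappa_1)}\big\rceil,$$

with $C''=C''(k,s,B,\tau)$ sufficiently large. Part 1 follows. Since $s\ge2\kappa_1$, the trajectory length used is

$$n_0+2M\le C_*\,\varepsilon^{-2-4\kappa_1/s}\log(d/\delta).$$

**Step 6: Running time.** On the good event, every iterate has boundedly many nonzero entries per row. One Euler step then costs $C_Jd$ operations, and the simulations in one round cost $C_JJ^sn_0d$.

Each round solves at most $(k+1)N_{\rm c}$ convex quadratic problems over ellipsoids of dimension at most $(2J+1)^k$. Forming one problem costs $C_Jn_0$ operations. Solving it to accuracy $\zeta^2$ by the ellipsoid method costs $C_J$. Stage 1 and the divergence correction cost no more than this, and there are $O(\log J)$ rounds. Since $N_{\rm c}\ge d$, the total is at most

$$C'N_{\rm c}J^{3s+\kappa_1}\log(d/\delta)\le C_*N_{\rm c}\,\varepsilon^{-3-8\kappa_1/s}\log(d/\delta).$$

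The theorem follows with $\kappa=8\kappa_1$. ∎

### B.6 Proof of Theorem 5.5

Take $U=0$, $b=0$ and $D^{(i)}=\mathrm{Id}+3\varepsilon e_ie_i^\top$ for $i=1,\dots,d$. These models belong to the class, and an estimate with error at most $\varepsilon$ identifies $i$.

Let $\pi_t(x)=\sum_{\nu\in\mathbb Z}e^{-\nu^2t/2}e^{\mathrm i\nu x}$ be the heat kernel on the circle. The Kullback–Leibler divergence of the sample law under $D^{(i)}$ from that under $\mathrm{Id}$ is $n\mathsf d$, where

$$\mathsf d=\mathrm{KL}(\pi_{(1+3\varepsilon)\tau}\,\|\,\pi_\tau).$$

Comparison with unwrapped Gaussians gives $\mathsf d\le\frac12\big(3\varepsilon-\log(1+3\varepsilon)\big)\le\frac94\varepsilon^2$. For $\tau\ge2$ we have $\pi_\tau\ge1/5$. Bounding the divergence by the $\chi^2$ divergence and using Parseval's identity then gives

$$\mathsf d\le5\sum_{\nu\ne0}\big(\tfrac32\varepsilon\nu^2\tau\big)^2e^{-\nu^2\tau}.$$

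Together, these bounds show that $\mathsf d\le A\varepsilon^2e^{-\tau/2}$ for all $\tau>0$, with a universal constant $A$.

By Fano's inequality, success probability $3/4$ requires $\frac34\log d\le n\mathsf d+\log2$. For $d\ge16$, this gives $n\mathsf d\ge\frac12\log d$. The theorem follows with $c_*=1/(2A)$. ∎
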